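\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Incentives for Truthful Evaluations\\ When Workers Can Bribe Their Reviewers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Alfaro, Faella, Polychronopoulos and Shavlovsky showed that a hierarchy of crowd workers who check one another yields accurate work in every Nash equilibrium, with a fine and a supervision cost that do not grow with the crowd. Their result does not allow for side payments. We obtain the same guarantee when workers can bribe their reviewers.
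We consider risk-neutral workers and discrete tasks with uniformly distributed solutions and symmetric errors. Each of $N$ workers is checked by a random chain of reviewers, and a reviewer who overturns an answer receives half of the fine.
Deals take place within a chain, after the reviewer concerned has been hired. They are either private, with neighbors using an arbitrary voluntary protocol with bounded transfers, or public, with all evidence shared and any group of earlier workers paying the current one.
For every branching factor $1<b<2$, a sufficiently large fine independent of $N$ makes all equilibria of both models truthful. The scheme has about $\log_b N$ levels, uses $O(N)$ extra answers, and asks a reliable supervisor to solve at most one task.
The constant $2$ is the best possible under public deals, among schemes that supervise each worker separately through one-bit reviews followed by a rare call to the supervisor: for $b>2$, every payment rule needs payments polynomial in $N$.
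\end{abstract}

\section{Introduction}

A supervisor who hands out tasks to a large crowd can check only a few of the answers. De Alfaro, Faella, Polychronopoulos and Shavlovsky \cite{dfps} showed that a few checks are enough. They place the workers in a tree, give $k$ tasks to each, and charge a fine $C$ to a worker who disagrees with the worker above on a shared task. If an error probability $e$ costs effort $f(e)$, their main theorem \cite[Theorem~3]{dfps} states that
\begin{align}\label{eq-source}
  C \ge \frac{k\,|f'(\varepsilon)|}{1-2\varepsilon}
\end{align}
forces every worker to err with probability below $\varepsilon$ in every Nash equilibrium, whatever the size of the crowd.

This guarantee supposes that workers cannot pay one another. A worker who faces a fine has good reason to pay the reviewer to agree, and the reviewer can use the money to pay the next reviewer. Since only a fraction of the reviews are reviewed again, the price of a cover-up falls geometrically with the distance from the supervisor. We show that a hierarchy based on a uniform fine alone then needs a fine linear in the number of workers.

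We propose a hierarchy that withstands bribes. A reviewer who contradicts the answer below receives a \emph{bounty} of $C/2$. Each review is itself reviewed with a probability $p>1/2$, so the levels can shrink by any \emph{branching factor} $b<2$. A small fraction of the reviewers receive a \emph{decoy}, which is a new task with a random answer attached.

The reason for these numbers is simple. A reviewer who contradicts a correct answer gains $C/2$. A worker and a reviewer who conceal a mistake jointly save $C/2$. If the next reviewer is perfect, both lies cost $pC>C/2$. The difficulty is that the next reviewer is not perfect: reviewers choose their own effort, may copy answers, and make deals of their own, and small failures could compound over many levels. We therefore track what a wrong answer costs its author, \emph{bribes included}, and show that the shortfall of this cost from $C$ does not accumulate.

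We work with risk-neutral workers, uniformly distributed solutions, and symmetric errors. Each of $N$ base workers has a separate chain of reviewers. Deals stay within a chain, and a reviewer can be approached only after being hired. In the \emph{private} model, effort and evidence are hidden, and two neighbors may agree to use any protocol with bounded transfers. This covers bribes, insurance, the sale of answers, and mediators. In the \emph{public} model, the workers of a chain see all of each other's effort and evidence, and any group of earlier workers may pay the current one.

Our main result, Theorem~\ref{th-main}, is that every worker is truthful in every equilibrium of either model, while the supervisor solves at most one task. The fine must exceed $k|f'(\varepsilon)|$ by an arbitrarily small fixed factor, and it must exceed a constant that depends on neither $k$ nor $N$. For large $k$ this is below the bound (\ref{eq-source}); for small $k$ it can be much larger. The scheme asks for about $b/(b-1)$ extra answers per base worker, which is close to two, against about one in \cite{dfps}. Unlike in \cite{dfps}, each extra answer comes from a separate worker, and the levels act in sequence.

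We also show that the branching factor cannot exceed $2$. Consider any scheme that supervises a worker through one-bit reviews, calls the supervisor at the end with probability $O(1/N)$, and makes bounded payments. To withstand public deals it needs $(1-o(1))\log_2 N$ levels. Finally, we show that some restriction on the timing of deals is needed: no such scheme with $o(N)$ levels withstands a coalition of the whole chain formed in advance.

\section{Related Work}

The effort model, the notion of truthfulness, and the induction from the supervisor downwards are taken from \cite{dfps}. Gao, Wright and Leyton-Brown \cite{gao} obtain dominant strategies by direct spot checks, whose number grows with the crowd. Goel and Faltings \cite{goel} pass estimates of accuracy from worker to worker, starting from a few golden tasks. They obtain dominance among uniform strategies as the number of shared tasks tends to infinity, and their workers need not know their level. These guarantees concern individual deviations, without transfers between workers. For mechanisms with no ground truth, Jurca and Faltings \cite{jurca} study several restricted forms of collusion and observe that unrestricted collusion cannot be deterred.

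Ichihashi, Li and Zou \cite{ichihashi} show that a chain of monitors is the cheapest way to make effort uniquely rationalizable in a model of related tasks. They mention collusion in their conclusion, and suggest that it may call for incentives at the upper levels strong enough to outweigh the bribes from below. In our model the same fine and bounty suffice at every level.

Several of our ingredients come from the economics of corruption. Side contracts in hierarchies go back to Tirole \cite{tirole}, and mediated side contracts under private information to Laffont and Martimort \cite{laffont}. Becker and Stigler \cite{becker} proposed rewarding enforcers to counter bribery. Polinsky and Shavell \cite{polinsky} analyze how such rewards discourage bribery and encourage framing, which is the trade-off behind our bounty. The observation that a bribe itself acts as a penalty is also known; see Khalil, Lawarr\'ee and Yun \cite{khalil}.

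Closest to our setting are the chains of corruptible monitors of Basu, Bhattacharya and Mishra \cite{basu} and of Strulovici \cite{strulovici}, and the idea of bribes travelling up a chain comes from this line of work. What we add is a guarantee for all equilibria with costly and noisy evaluation, uniform over side-contracting protocols and over the depth, together with the optimal rate at which the levels can shrink. We are not aware of an earlier result of this kind.

Our decoys resemble the tests that Rahman \cite{rahman} uses to discipline a monitor, and the forced errors of Teutsch and Reitwie{\ss}ner \cite{truebit}. Here the supervisor never needs to know the solution of a decoy in advance. Decoys ensure that a worker who offers no deal does not stand out.

\section{Crowdsourcing Models}

\subsection{The Task Model}

The solutions of the tasks are independent and uniformly distributed on a set $A$ of size $q\ge2$. Each worker minimizes their expected \emph{loss}, which is effort plus net payments.

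\head{Effort Function.}
A worker examines each assigned task once, choosing an error level $e$ and paying effort $f(e)$. The worker then sees a signal that equals the solution with probability $1-e$, and is otherwise a uniformly random wrong answer. The noise is independent of everything else. The function $f:(0,1-1/q]\to[0,\infty)$ is nonincreasing, convex and differentiable.

The level $e$ is chosen from a \emph{menu} $M\subseteq(0,1-1/q]$ that contains the uninformative level $1-1/q$. The menu may be the whole interval. Our negative results use finite menus and assume that \emph{guessing is free}, that is, $f(1-1/q)=0$.

\head{Strategies.}
A worker may submit any answer and may randomize. The \emph{error probability} of a worker is the probability that the submitted answer is wrong, given that the worker is hired, averaged over the worker's tasks. We fix $\varepsilon\in(0,1/2)$ and call a worker \emph{truthful} if this probability is below $\varepsilon$.

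\head{Supervision.}
Each base worker is supervised by a chain.

\begin{definition}\label{def-chain}
A \emph{review chain} has a depth $L\ge1$, a branching factor $b>1$, a decoy rate $\xi\in[0,1)$, a fine $C>0$ and a bounty $R\ge0$. We write $p=(1-\xi)/b$.
\begin{enumerate}
\item The base worker, at level $0$, answers $k$ tasks. One of them is then chosen uniformly at random as the task of level $0$.
\item A reviewer is hired at level $1$. After the reviewer at level $n<L$ has answered, a reviewer is hired at level $n+1$ with probability $1/b$; otherwise the chain ends. Each reviewer is a new worker and is told their level.
\item A reviewer receives one task and a proposed answer $z$. With probability $1-\xi$ these are the task and answer of the worker one level below, whom we call the \emph{author}. Otherwise they form a \emph{decoy}: a new task with an independent uniform $z$.
\item If the reviewer's answer differs from $z$, the reviewer receives $R$, and the author, if there is one, pays $C$.
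\item After the reviewer at level $L$ has answered, the supervisor solves that task with probability $p$, and charges $C$ if the answer is wrong.
\end{enumerate}
\end{definition}

Thus the base worker is reviewed with probability $1-\xi$, and each reviewer with probability $p$.

For $N$ base workers we use $N$ chains of depth $L=1+\lceil\log_bN\rceil$. Workers observe, and deal within, their own chain only, so each chain is a separate game. To bound the total work, draw $U$ uniformly from $[0,1)$, and let chain $j\in\{1,\dots,N\}$ reach level $n\le L$ exactly when the fractional part of $U+j/N$ is below $b^{1-n}$. Each chain then has the distribution of Definition~\ref{def-chain}, and at most $\lceil Nb^{1-n}\rceil$ chains reach level $n$. Hence there are at most $Nb/(b-1)+L$ reviewers, and the supervisor solves at most one task.

We write $e_n$ for the error probability at level $n$. Let $\bar e$ be the expected average of the $k$ levels chosen by the base worker. An answer based on a signal of level $e$ is wrong with probability at least $e$, and the base worker has no other information about the solution. Together with Jensen's inequality, this gives
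\begin{align}\label{eq-effort}
 \bar e\le e_0, \qquad \text{expected effort of the base worker}\ \ge\ kf(\bar e).
\end{align}
In particular, a truthful base worker spends at least $kf(\varepsilon)$.

\subsection{The Private Deal Model}

When a task is handed to a reviewer, its author is notified and may \emph{invite} the reviewer, who may accept or decline. If the reviewer accepts, the two play a \emph{protocol}. This is an arbitrary finite game with perfect recall and chance moves, which may depend on the level and on $z$. It ends with the reviewer's answer, which it may restrict or dictate, and with a transfer between the two workers. The transfer goes in either direction and is at most $BC$, for a constant $B\ge0$. If there is no invitation, or it is declined, the reviewer answers freely and there is no transfer.

The reviewer may examine the task at any time before answering, even before the invitation. Efforts and signals are private: workers can say anything about them, but the protocol cannot observe them or the solution. There is no other communication. In particular, an uninvited reviewer is not told whether the task is a decoy. A \emph{private equilibrium} is a Nash equilibrium of this game, for any choice of protocols.

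\subsection{The Public Deal Model}

Here all workers of a chain observe its \emph{history}, which consists of the error levels, signals and answers so far, and the past random choices of the scheme. In particular, they recognize decoys. A \emph{plan} for the worker whose turn it is specifies, possibly at random, the effort and the answer as a function of the signal. Given the play at later turns, a plan is \emph{optimal} if it minimizes this worker's expected loss when no bribe is received.

\begin{definition}\label{def-public}
A \emph{public equilibrium} specifies, at every history, a plan for the current worker and nonnegative bribes paid to that worker by earlier workers. At every history there must be an optimal plan $\pi^*$ such that the current worker, and each worker who pays a positive bribe, is at least as well off as under $\pi^*$ with no bribes at this turn.
\end{definition}

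The definition asks only that deals be voluntary. It does not fix who takes part or how the gains are divided, and both may depend on the history. For finite menus, private equilibria exist by Nash's theorem, and public equilibria exist by backward induction.

\section{Supervised Schemes Without Bounties}

We begin with the payment rule of \cite{dfps}, which has $R=0$. Followed one task at a time, the tree of \cite{dfps} corresponds to a chain with $\xi=0$ and $p=1/k$. The next theorem shows that this rule fails for every branching factor.

\begin{theorem}\label{th-nobounty}
Let $R=0$ and $B\ge1$, let the menu be finite, and let guessing be free. There is a private equilibrium in which the expected effort of the base worker is at most $p^LC$.
\end{theorem}

\begin{proof}
In the protocol at level $n$, the author pays $t_n=p^{L-n+1}C$ and the reviewer must answer $z$. Take a Nash equilibrium of the finite game in which reviewers cannot decline.

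Now allow them to decline. A reviewer who declines has nonnegative net payments. A reviewer at level $n<L$ who instead accepts, makes no further effort, and invites the next reviewer has expected net payments $pt_{n+1}-t_n=0$. At level $L$, accepting gives at most $pC-t_L=0$. Declining therefore never helps, and the profile remains an equilibrium.

The base worker can guess and invite, at a loss of at most $t_1=p^LC$. Since this worker's payments are nonnegative, the equilibrium effort is at most $p^LC$.
\end{proof}

For $L=1+\lceil\log_bN\rceil$ we have $p^L\le1/N$. Truthfulness in all private equilibria thus requires $C\ge Nkf(\varepsilon)$.

\section{Supervised Schemes with Bounties}

We now choose
\begin{align}\label{eq-param}
  R=C/2,\qquad 1<b<2,\qquad 0<\xi<1-b/2,
\end{align}
so that $1/2<p<1-\xi$. Let $c_n$ be the amount that the worker at level $n$ pays when reviewed, in units of $C$. It is the fine, if charged, plus the net transfer to the reviewer.

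The following lemma says that, at any depth, a chain charges the base worker almost what an exact supervisor would.

\begin{lemma}\label{lem-main}
Assume (\ref{eq-param}), and let $\delta>0$. There is $\eta\in(0,1/2)$, depending only on $\delta,q,b,\xi,B$, with the following property. If $\eta\in M$ and $C\ge f(\eta)/\eta$, then for all $k$ and $L$, in every private or public equilibrium:
\begin{enumerate}
\item[(a)] $e_n\le\delta$ for $1\le n\le L$;
\item[(b)] $\EE[c_0]\ge e_0-\delta$;
\item[(c)] the expected loss of the base worker is at most $kf(e)+(1-\xi)C(e+\delta)$, for every $e\in M$.
\end{enumerate}
\end{lemma}

We prove the lemma in Appendix~\ref{app-lemma}. It yields our main result.

\begin{theorem}\label{th-main}
Assume (\ref{eq-param}), and let $\lambda>|f'(\varepsilon)|/(1-\xi)$. There are a constant $C_0$ and two error levels $\eta,\varepsilon'$, depending only on $f,\varepsilon,q,b,\xi,B,\lambda$, such that the following holds for all $k$ and $L$ and for every menu containing $\eta$ and $\varepsilon'$, in particular for the whole interval. If
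\begin{align}\label{eq-fine}
   C\ge\max\{C_0,\lambda k\},
\end{align}
then every worker is truthful in every private equilibrium and in every public equilibrium.
\end{theorem}

\begin{proof}
The derivative of a differentiable convex function is continuous. We can therefore choose $\varepsilon'\in(0,\varepsilon)$ such that
\[
  \alpha:=\frac{|f'(\varepsilon')|}{(1-\xi)\lambda}<1 .
\]
Choose $0<\delta<(1-\alpha)(\varepsilon-\varepsilon')/2$, take $\eta$ from Lemma~\ref{lem-main}, and let $C_0=f(\eta)/\eta$. The reviewers are truthful by (a), since $\delta<\varepsilon$.

For the base worker, put $\mu=(1-\xi)C/k$, so that $|f'(\varepsilon')|\le\alpha\mu$. By (\ref{eq-effort}), (b), and (c) with $e=\varepsilon'$,
\[
   f(\bar e)+\mu(e_0-\delta)\le f(\varepsilon')+\mu(\varepsilon'+\delta).
\]
If $e_0\le\varepsilon'$ we are done. Otherwise, convexity and $\bar e\le e_0$ give
\[
  f(\varepsilon')-f(\bar e)\le|f'(\varepsilon')|(\bar e-\varepsilon')\le\alpha\mu(e_0-\varepsilon').
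\]
Hence $(1-\alpha)(e_0-\varepsilon')\le2\delta$, and so $e_0<\varepsilon$.
\end{proof}

If $f'(\varepsilon)<0$ and $\xi<2\varepsilon$, we may take $\lambda<|f'(\varepsilon)|/(1-2\varepsilon)$. For $k\ge C_0/\lambda$, condition (\ref{eq-fine}) is then weaker than (\ref{eq-source}). This does not conflict with the tightness of (\ref{eq-source}) for trees \cite[Theorem~4]{dfps}, because our reviewers stake the whole fine on a single task.

\head{Can the supervisor make mistakes?}
Suppose that the supervisor uses a signal of level $\zeta$. Such a signal is exact with probability $\phi=1-\zeta q/(q-1)$, and uniform on $A$ otherwise. If $\phi\ge p$, let the supervisor check level $L$ with probability $p/\phi$. The expected fine at level $L$ changes only by an additive constant, so Theorem~\ref{th-main} still holds.

\head{Can the branching factor be larger?}
To answer this question we consider binary tasks and a wider class of schemes.

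\begin{definition}\label{def-seq}
In a \emph{sequential scheme}, a base worker answers $k$ binary tasks. Then at most $L$ reviewers are hired one at a time, and each answers one binary task, old or new. Finally, the scheme may call the supervisor, who reveals the solutions of any tasks. Each decision of the scheme is a lottery with finitely many outcomes that depends on the \emph{record}, which consists of the earlier decisions and answers. Each worker is charged an arbitrary function of the final record and of what the supervisor revealed.

The scheme has \emph{range} $K$ if each worker's charge lies in a fixed interval of length $K$. It has \emph{load} $\rho$ if, however the workers answer, the supervisor is called with probability at most $\rho$.
\end{definition}

Definition~\ref{def-public} applies to these schemes unchanged. Our chains for $N$ base workers have range $3C/2$ and load $1/N$.

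\begin{theorem}\label{th-lower}
Let $q=2$, let the menu be finite, and let guessing be free. Every sequential scheme with at most $L$ reviewers, range $K$ and load $\rho$ has a public equilibrium in which the expected effort of the base worker is at most $2^L(L+1)K\rho$. Hence, if the base worker is truthful in all public equilibria, then
\[
   2^L(L+1)K\rho\ge kf(\varepsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app-lower}. Suppose that $f(\varepsilon)>0$ and $\rho=O(1/N)$. If $K=O(k)$, the theorem gives
\[
  L\ge\log_2N-\log_2\log_2N-O(1),
\]
whereas Theorem~\ref{th-main} achieves $L=1+\lceil\log_bN\rceil$ for every $1<b<2$. If instead $L=\log_bN+O(1)$ with $b>2$, then $K=\Omega(kN^{1-1/\log_2b}/\log N)$.

\head{Can deals be made before reviewers are hired?}
The next proposition shows that some restriction on such deals is necessary.

\begin{proposition}
Let guessing be free, and suppose that the base worker and all reviewers of a sequential scheme choose in advance a joint strategy that minimizes the sum of their expected losses. Then their total expected effort is at most $(L+1)K\rho$.
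\end{proposition}

\begin{proof}
The workers can imitate any joint strategy without effort, by drawing fictitious uniform solutions and generating their signals from these. The record has the same distribution as before. For a given record, the total charge changes only if the supervisor is called, and then by at most $(L+1)K$. The imitation thus saves all effort and adds at most $(L+1)K\rho$ to the expected charges.
\end{proof}

For $\rho=O(1/N)$, bounded $K$ and $L=o(N)$, this effort tends to zero.

\section{Conclusions}

A supervision hierarchy can remain truthful in all equilibria when workers bribe reviewers who have already been hired, with a bounded fine and at most one task for the supervisor. It suffices to pay half of a large enough fine as a bounty, to recheck more than half of the reviews, and to add a few decoys. Under public deals, no sequential scheme with bounded payments supports a branching factor above $2$.

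We have not settled the case $b=2$, nor whether the lower bound holds under private deals alone. Our results also do not cover quantitative tasks, deals across chains, or private communication between workers who are not neighbors.

\begin{thebibliography}{99}\small

\bibitem{basu} K. Basu, S. Bhattacharya and A. Mishra. Notes on bribery and the control of corruption. \emph{Journal of Public Economics} 48, 1992.

\bibitem{becker} G. Becker and G. Stigler. Law enforcement, malfeasance, and compensation of enforcers. \emph{Journal of Legal Studies} 3, 1974.

\bibitem{dfps} L. de Alfaro, M. Faella, V. Polychronopoulos and M. Shavlovsky. Incentives for truthful evaluations. arXiv:1608.07886, 2016.

\bibitem{gao} X. A. Gao, J. R. Wright and K. Leyton-Brown. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042, 2016.

\bibitem{goel} N. Goel and B. Faltings. Deep Bayesian Trust: A dominant and fair incentive mechanism for crowd. \emph{AAAI}, 2019. arXiv:1804.05560.

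\bibitem{ichihashi} S. Ichihashi, F. Li and D. Zou. Monitoring hierarchies in knowledge production. arXiv:2609.10499, 2026.

\bibitem{jurca} R. Jurca and B. Faltings. Mechanisms for making crowds truthful. \emph{Journal of Artificial Intelligence Research} 34, 2009.

\bibitem{khalil} F. Khalil, J. Lawarr\'ee and S. Yun. Bribery versus extortion: Allowing the lesser of two evils. \emph{RAND Journal of Economics} 41, 2010.

\bibitem{laffont} J.-J. Laffont and D. Martimort. Collusion under asymmetric information. \emph{Econometrica} 65, 1997.

\bibitem{polinsky} A. M. Polinsky and S. Shavell. Corruption and optimal law enforcement. \emph{Journal of Public Economics} 81, 2001.

\bibitem{rahman} D. Rahman. But who will monitor the monitor? \emph{American Economic Review} 102, 2012.

\bibitem{strulovici} B. Strulovici. Learning and corruption on monitoring chains. \emph{AEA Papers and Proceedings} 111, 2021.

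\bibitem{truebit} J. Teutsch and C. Reitwie{\ss}ner. A scalable verification solution for blockchains. arXiv:1908.04756, 2019.

\bibitem{tirole} J. Tirole. Hierarchies and bureaucracies: On the role of collusion in organizations. \emph{Journal of Law, Economics, and Organization} 2, 1986.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-main}}\label{app-lemma}

We measure losses in units of $C$, so a signal of level $\eta$ costs at most $\eta$. Put $\gamma=(p-1/2)/2\in(0,1/4)$. For the reviewer under consideration, $\theta$ is the solution of the task, $z$ the proposed answer, and $x$ the submitted answer. Each of the two arguments below works for all sufficiently small $\eta$, so one value serves for both.

\subsection{Private Deals}

Set
\[
 \kappa=(3+4B)\eta,\qquad d=\frac{\kappa}{1-\xi-p},\qquad \sigma=\frac{q^2d}{\xi\gamma},
\]
and take $\eta$ so small that $\sigma\le\gamma$ and $(d+\sigma)/\gamma\le\delta$.

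Fix a private equilibrium. Probabilities concerning a worker are conditional on that worker being hired, and those involving $c_n$ are also conditional on the worker being reviewed. The latter event is independent of everything up to the worker's answer. For $0\le n\le L$, let $W_n$ be the event that the answer at level $n$ is wrong, and define the \emph{shortfall}
\[
   d_n=\EE\big[(1-c_n)\one_{W_n}\big].
\]
For $1\le n\le L$, let
\[
  \sigma_n=\max_{a\in A}\ \Pr[x\ne a\mid \text{the reviewer at level $n$ is not invited},\ \theta=z=a].
\]
Decoys give each of these conditioning events probability at least $\xi/q^2$. Given $\theta$ and $z$, an uninvited reviewer behaves in the same way whether or not the task is a decoy, and whatever the author's strategy is. So an author who is right and does not invite is fined with probability at most $\sigma_n$. At the top of the chain we have $d_L=0$, and we set $\sigma_{L+1}=0$.

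\head{A family of deviations.}
Consider the reviewer at level $n$. Let $\tau$ be the net transfer received from the author, with $\tau=0$ if there is no deal, and put
\[
  Y=\tfrac12\big(\one[z\ne\theta]+\one[x\ne\theta]-\one[x\ne z]\big)-\tau .
\]
Let $H$ be any event determined by $\theta$, by $z$, and by whether the reviewer is invited. We claim that
\begin{align}\label{eq-master}
  \EE[Y\one_H]+\big(p(1-\sigma_{n+1})-\tfrac12\big)\Pr[H\cap W_n]\le p\,d_n+\kappa .
\end{align}

Let $v(\theta,x)$ be the least expected value of $c_n$ that this worker can obtain as an author, against the equilibrium strategy of the next level, when the solution is $\theta$ and the submitted answer is $x$. For $n=L$ it is $\one[x\ne\theta]$. The next level is affected by the past only through $\theta$, $x$ and the author's moves. Therefore
\begin{align}\label{eq-v}
  \EE[c_n\mid\theta,x]\ge v(\theta,x),\qquad v(\theta,x)\le1,\qquad v(\theta,\theta)\le\sigma_{n+1},
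\end{align}
where the last two bounds come from not inviting.

Suppose for a moment that the reviewer knows $\theta$ at no cost, and acts as follows.
\begin{itemize}
\item On $H$, the reviewer declines any invitation and answers $\theta$.
\item Outside $H$, the reviewer follows the equilibrium strategy up to the answer, generating the required signal from $\theta$. Since signals are private, $(\theta,z,x,\tau)$ then has its equilibrium distribution on $H^c$.
\item In both cases, if reviewed, the reviewer acts so as to attain $v$.
\end{itemize}
In terms of the equilibrium random variables, the expected net payment is
\[
 P=\EE\Big[\one_H\big(p\,v(\theta,\theta)-\tfrac12\one[z\ne\theta]\big)\Big]
  +\EE\Big[\one_{H^c}\big(p\,v(\theta,x)-\tfrac12\one[x\ne z]-\tau\big)\Big].
\]

The actual reviewer can buy a signal of level $\eta$ upon being hired, and follow these steps with the signal in place of $\theta$. The signal is correct with probability $1-\eta$, independently of $\theta$ and of all other randomness. Net payments always lie in $[-\frac12-2B,\,1+2B]$. This deviation therefore has expected loss at most $P+\eta+(2+4B)\eta=P+\kappa$.

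The equilibrium loss is at least $\EE[p\,c_n-\frac12\one[x\ne z]-\tau]$, and it cannot exceed $P+\kappa$. Rearranging gives
\begin{align}\label{eq-nash}
 p\,\EE[c_n-v(\theta,x)]+p\,\EE\big[\one_H(v(\theta,x)-v(\theta,\theta))\big]
 +\EE[Y\one_H]-\tfrac12\Pr[H\cap W_n]\le\kappa .
\end{align}
By (\ref{eq-v}),
\begin{align*}
 \EE[c_n-v(\theta,x)]&\ge\EE\big[(c_n-v(\theta,x))\one_{W_n}\big],\\
 \one_H\big(v(\theta,x)-v(\theta,\theta)\big)&\ge(1-\sigma_{n+1})\one_{H\cap W_n}-(1-v(\theta,x))\one_{W_n}.
\end{align*}
When we substitute these bounds into (\ref{eq-nash}), the terms containing $v$ cancel, and we obtain (\ref{eq-master}).

\head{The induction.}
We need two lower bounds on $Y$, both from the triangle inequality for the distance $\one[\,\cdot\ne\cdot\,]$. First, $Y\ge0$ when there is no invitation, and in particular on decoys. Second, on a task with an author we have $c_{n-1}=\one[x\ne z]+\tau$, and so
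\begin{align}\label{eq-Y}
  Y=\tfrac12\big(\one[z\ne\theta]+\one[x\ne\theta]+\one[x\ne z]\big)-c_{n-1}\ \ge\ \one[z\ne\theta]-c_{n-1}.
\end{align}

We show by downward induction that $d_n\le d$ and $\sigma_{n+1}\le\sigma$ for $0\le n\le L$. This holds for $n=L$. Suppose that it holds for some $n\ge1$. Since $\sigma\le\gamma$ and $pd+\kappa=(1-\xi)d$, inequality (\ref{eq-master}) gives
\begin{align}\label{eq-step}
   \EE[Y\one_H]+\gamma\Pr[H\cap W_n]\le(1-\xi)d .
\end{align}
Take $H$ to be the event that there is no invitation. Then $Y\one_H\ge0$ and $\Pr[H\cap W_n]\ge\xi\sigma_n/q^2$, so $\sigma_n\le\sigma$. Next take $H=\{z\ne\theta\}$. The two bounds on $Y$ give $\EE[Y\one_H]\ge(1-\xi)d_{n-1}$, so $d_{n-1}\le d$. This completes the induction.

\head{The three claims.}
Let $H$ be the sure event in (\ref{eq-step}). The two bounds on $Y$ give, for $1\le n\le L$,
\begin{align}\label{eq-all}
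  (1-\xi)\big(e_{n-1}-\EE[c_{n-1}]\big)+\gamma e_n\le(1-\xi)d .
\end{align}
For $n=1$ this implies $\EE[c_0]\ge e_0-d$, which proves (b). The worker at level $n-1$ could stop inviting and change nothing else, so in equilibrium $\EE[c_{n-1}]\le e_{n-1}+\sigma$. Then (\ref{eq-all}) gives $e_n\le(d+\sigma)/\gamma$, which proves (a). Finally, the base worker can use level $e$ on every task, report the signals, and not invite. The loss is at most $kf(e)+(1-\xi)C(e+\sigma)$ in the original units, which proves (c).

\subsection{Public Deals}

Set
\[
  \kappa'=(2+2/\gamma)\eta,\qquad r=\frac{\kappa'}{1-p},\qquad u=\frac{r}{2\gamma},
\]
and take $\eta$ so small that $r+u<\gamma$ and $(r+u)/(2\gamma)\le\delta$.

Fix a public equilibrium. At a reviewer's turn, earlier workers other than the author face no further fine and receive no further payment. By backward induction their future loss is zero, and they pay no bribes. Thus only the author can pay a bribe, and no bribe is paid on a decoy.

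Consider a history at which a task is handed to a reviewer or to the supervisor. Let $m$ be the probability, given the history, that $z\ne\theta$. If the task has an author, let $G$ be the author's expected payment, fine plus bribe. We show by downward induction on the level that, at every such history,
\begin{align}\label{eq-G}
   m-r\ \le\ G\ \le\ \min\{m+u,\ 2m/\gamma\}.
\end{align}
For the supervisor $G=m$, so (\ref{eq-G}) holds.

Now consider a reviewer, and assume (\ref{eq-G}) at the next level. For a plan $\pi$, write $\err(\pi)=\Pr[x\ne\theta]$ and $D(\pi)=\Pr[x\ne z]$. Then $|D(\pi)-m|\le\err(\pi)$. Apart from a bribe received now, the reviewer's expected loss is
\[
   \ell(\pi)=\EE[f(e)]/C+p\,\EE[G']-D(\pi)/2,
\]
where $G'$ is the value of $G$ at the next level. The value of $m$ at the next level has expectation $\err(\pi)$. Hence
\[
  \err(\pi)-r\le\EE[G']\le2\,\err(\pi)/\gamma .
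\]
Buying a signal of level $\eta$ and reporting it therefore shows that the least loss $\ell^*$ satisfies
\[
  \ell^*\le\eta+2\eta/\gamma-(m-\eta)/2\le\kappa'-m/2 .
\]
Since $pr+\kappa'=r$, every plan satisfies
\begin{align}\label{eq-regret}
   \ell(\pi)-\ell^*\ \ge\ p\,\err(\pi)-\tfrac12\big(D(\pi)-m\big)-r .
\end{align}

\head{Optimal plans.}
If $\pi$ is optimal, (\ref{eq-regret}) gives $2\gamma\,\err(\pi)\le r$. Thus $\err(\pi)\le u$ and $D(\pi)\le m+u$.

Let $m'$ be the probability that $z\ne\theta$ after the reviewer has seen the signal. Leaving aside the effort already spent, answering $z$ costs at most $p(m'+u)$, and any other answer costs at least $p(1-m'-r)-1/2$. If $m'\le\gamma/2$, the second quantity exceeds the first by at least $2\gamma-2m'-r-u>0$. An optimal plan therefore contradicts $z$ only when $m'>\gamma/2$. Since $\EE[m']=m$, Markov's inequality gives $D(\pi)\le2m/\gamma$.

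\head{The prescribed plan.}
Suppose that the task has an author, and let $\pi$ and $t$ be the prescribed plan and bribe, so that $G=D(\pi)+t$. The reviewer's consent means that $t\ge\ell(\pi)-\ell^*$.

If $t=0$, then $\pi$ is optimal and $G=D(\pi)$. If $t>0$, the author's consent gives $G\le D(\pi^*)$ for an optimal plan $\pi^*$. In both cases the upper bound in (\ref{eq-G}) follows. For the lower bound, (\ref{eq-regret}) gives
\begin{align}\label{eq-Glow}
  G\ \ge\ m+\tfrac12\big(D(\pi)-m\big)+p\,\err(\pi)-r\ \ge\ m+2\gamma\,\err(\pi)-r .
\end{align}
This completes the induction.

\head{The three claims.}
Combining (\ref{eq-Glow}) with $G\le m+u$ gives $\err(\pi)\le(r+u)/(2\gamma)\le\delta$. On a decoy the prescribed plan is optimal, so its error is at most $u\le\delta$. This proves (a). Averaging the lower bound in (\ref{eq-G}) at level $1$ gives $\EE[c_0]\ge e_0-r$, which proves (b). The base worker receives no bribe and thus follows an optimal plan. By (\ref{eq-G}), using level $e$ on every task and reporting the signals costs at most $kf(e)+(1-\xi)C(e+u)$ in the original units. This proves (c). \qed

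\section{Proof of Theorem~\ref{th-lower}}\label{app-lower}

We write a history as $(h,s)$, where $h$ is the record and $s$ lists the error levels and signals so far. We construct the equilibrium backwards, choosing deals that make payments depend little on $s$.

For a worker $i$ who has already answered, let $V_i(h,s)$ be the expected final charge plus the expected future bribes that $i$ pays. Put
\[
   \omega_i(h)=\max_sV_i(h,s)-\min_sV_i(h,s),\qquad \Phi(h)=\sum_i\omega_i(h),
\]
where the sum is over the workers who have answered at $h$.

\head{One review at most doubles $\Phi$.}
Suppose that reviewer $j$ is about to act at $h$. Let $h0$ and $h1$ be the records after the two possible answers, and suppose that play after them has been defined. We define play at $h$ so that
\begin{align}\label{eq-double}
   \Phi(h)\le\Phi(h0)+\Phi(h1).
\end{align}

For $x\in\{0,1\}$, let $\underline V_i^x$ and $\overline V_i^x$ be the least and greatest values of $V_i(hx,\cdot)$. For each earlier worker $i$, and for the reviewer $j$, put
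\[
  g_i^x=\big(\underline V_i^{1-x}-\overline V_i^{x}\big)^+,\qquad
  g^x=\sum_{i\ne j}g_i^x,\qquad
  \beta^x=\overline V_j^{x}-\underline V_j^{1-x}.
\]
If $g_i^x>0$, worker $i$ is sure to gain at least $g_i^x$ when the answer is switched to $x$. The reviewer loses at most $\beta^x$ from that switch. Note that
\[
  \beta^0+\beta^1=\omega_j(h0)+\omega_j(h1)=:\Omega .
\]
For each $s$, fix an optimal plan $\pi^*(s)$. There are two cases.

\smallskip\noindent\emph{Case 1: $g^x\ge\beta^x$ for some $x$.}
By symmetry let $x=1$. At every $s$, the reviewer makes the same effort as in $\pi^*(s)$, but always answers $1$. Let $s'$ extend $s$ by this effort and the resulting signal, and let $a(s)$ be the probability that $\pi^*(s)$ answers $0$. Since $\pi^*(s)$ answers optimally after each signal, the change costs the reviewer
\[
  T(s)=\EE\Big[\big(V_j(h1,s')-V_j(h0,s')\big)^+\Big]\le a(s)\beta^1\le a(s)g^1 .
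\]
Each earlier worker $i$ pays the bribe $T(s)g_i^1/g^1$. (If $g^1=0$, then $T(s)=0$ and nobody pays.) The reviewer is exactly compensated. A worker who pays gives at most $a(s)g_i^1$ and gains at least that much. So the deal satisfies Definition~\ref{def-public}.

The difference $V_j(h1,s')-V_j(h0,s')$ lies in $[-\beta^0,\beta^1]$, an interval of length $\Omega$. Hence $T(s)$ varies by at most $\Omega$ as $s$ varies, and
\[
  \Phi(h)\le\sum_{i\ne j}\omega_i(h1)+\Omega\le\Phi(h0)+\Phi(h1).
\]

\noindent\emph{Case 2: $g^0<\beta^0$ and $g^1<\beta^1$.}
The reviewer follows $\pi^*(s)$, and no bribe is paid. Then $V_i(h,s)$ lies in the convex hull of $[\underline V_i^0,\overline V_i^0]$ and $[\underline V_i^1,\overline V_i^1]$. The gap between these two intervals is $g_i^0+g_i^1$, so
\[
  \omega_i(h)\le\omega_i(h0)+\omega_i(h1)+g_i^0+g_i^1 .
\]
Summing over $i\ne j$ and using $g^0+g^1<\Omega$ gives (\ref{eq-double}).

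\head{The induction.}
Let $\rho(h)$ be the largest probability that the supervisor is called, starting from $h$, over all ways of choosing the remaining answers. We claim that if $n$ reviewers have answered at $h$, then
\begin{align}\label{eq-Phi}
   \Phi(h)\le2^{L-n}(L+1)K\rho(h).
\end{align}
If the scheme ends at $h$ without the supervisor, the charges do not depend on $s$, and $\Phi(h)=0$. If it calls the supervisor at $h$, then $\rho(h)=1$ and $\Phi(h)\le(L+1)K$. At a lottery of the scheme, $V_i$ and $\rho$ are averages over the next records, with the same weights, and these weights do not depend on $s$. So (\ref{eq-Phi}) is preserved. At a reviewer's turn, $\rho(h)=\max\{\rho(h0),\rho(h1)\}$, and (\ref{eq-Phi}) follows from (\ref{eq-double}).

\head{The base worker.}
Let the base worker follow an optimal plan, which completes the equilibrium. Let $V^*$ be the least value of $V_0(h,s)$ over all histories just after the base worker's answers, and let $h^*$ be a record at which it is attained. Every plan costs at least its expected effort plus $V^*$. Making no effort and submitting the answers in $h^*$ costs at most $V^*+\Phi(h^*)$. By (\ref{eq-Phi}), the expected effort of the optimal plan is therefore at most $2^L(L+1)K\rho$. The last statement of the theorem follows from (\ref{eq-effort}). \qed

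\end{document}
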